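\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\vc}{\mathbf}
\newcommand{\wtil}{\widetilde}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\frenchspacing

\title{Sharp Limits of Blind Job Choice\\ in a Queue with Multistage Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Remerova and Zwart model a freelance job website as a processor-sharing queue with multistage service, and use its fluid limit to estimate the proportion of freelancers who get a job when jobs are picked uniformly at random. We determine how far this proportion can be raised by \emph{blind} rules, which may use the whole history of the page but not the numbers of applications. Arrivals are Poisson, patience times are exponential, a job is removed after $I\ge2$ applications, and the system is overloaded. The ratio $\eps$ of the impatience rate to the job arrival rate tends to zero. The best proportion converges to an explicit fluid bound, which is less than $1.2985$ times the limit under uniform choice. Our main result is that every blind rule falls short of this bound by at least $c_1\eps\ln(1/\eps)+c_2\eps+o(\eps)$, with explicit constants, and that the foreground-background discipline attains both terms. Among rules that know the order of events on the page but not their times, the smallest shortfall is of order $\sqrt\eps$. For $I=\infty$ and rules that give a fixed probability to each position on the page, we also find the constant in front of $\sqrt\eps$.

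\vspace{2ex}\textit{Keywords:} freelance job websites, impatience, fluid bounds, blind scheduling, foreground-background, processor-sharing.

\vspace{2ex}\textit{MSC2020:} Primary 60K25; Secondary 90B22, 90B36.
\end{abstract}

\section{Introduction}

This paper is motivated by the waste of applications on freelance job websites. Some jobs attract a crowd, all but one of whom are turned down, while other jobs expire without a single applicant. The waste is easy to avoid if freelancers know which jobs are still untouched. Often they do not, for instance because bids are sealed or are sent to the customer directly. What they see is a list of jobs, with their order and perhaps their posting times. We ask how well this information can be used.

Our starting point is the model of Remerova and Zwart \cite{RZ}. Jobs and freelancers arrive in Poisson streams of rates $\lambda$ and $\mu$. A job stays on the page until it has $I$ applications or until an exponential patience time of rate $\nu$ expires, and each freelancer applies for a uniformly chosen job. Following an idea of Borst et al.\ \cite{BBMN}, they identify this model with a processor-sharing (PS) queue in which every application completes a stage of service. Building on Gromoll et al.\ \cite{GRZ}, they prove a fluid limit in overload as $\eps:=\nu/\lambda\to0$, and use it to estimate the chance of getting a job.

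We keep the model and replace uniform choice by an arbitrary \emph{blind} rule. Such a rule may depend on all posting and removal times so far, but not on the numbers of applications. Blind rules correspond to the non-anticipating service disciplines of a single-server queue, and PS is just one of them. Let $P$ be the long-run proportion of freelancers who get a job. For fixed $2\le I\le\infty$ and fixed $\rho:=\mu/\lambda<I$, we prove the following as $\eps\to0$.
\begin{itemize}
\item Every blind rule has $P\le P^\ast$, for an explicit fluid bound $P^\ast$. This bound exceeds the limit of $P$ under uniform choice by a factor of at most $1.2984\ldots$ (Theorem~\ref{th:fluid}).
\item The smallest possible value of $P^\ast-P$ is $c_1\eps\ln(1/\eps)+c_2\eps+o(\eps)$, with explicit $c_1>0$ and $c_2$. It is attained, up to $o(\eps)$, by the foreground-background (FB) discipline, which sends freelancers to the jobs that have been offered least (Theorem~\ref{th:blind}).
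\item If the rule has no clock, the smallest possible value is of order $\sqrt\eps$, however much the rule remembers. Uniform choice among the $\lceil\eps^{-1/2}\rceil$ newest positions attains this order (Theorem~\ref{th:clock}). For $I=\infty$ and rules with a fixed probability for each position, we find the sharp constant (Theorem~\ref{th:position}).
\end{itemize}

The fluid bound is an inequality of Jensen type. For $I=\infty$ it is the urn-ball matching formula of labour economics \cite{PP}, and bounds of this kind are known for tasks that earn a concave reward from partial service \cite{DKT}. Search directed by the age of a listing is studied in a continuum model by Albrecht et al.\ \cite{ADV} and in field experiments by Bhole et al.\ \cite{BFH}. Goldsztajn et al.\ \cite{GPF} prove a fluid limit for a many-server queue with impatience that serves the newest tasks, which is the type of rule used in Theorem~\ref{th:clock}. At the fluid level, FB and this much simpler rule perform equally well. Our contribution is the distance to the fluid bound, which separates them. We have not found results of this precision for the present model. Gaps to a fluid bound are known to be logarithmic in the online knapsack problem \cite{Lueker}, and to depend on the class of policies in pricing for queues \cite{KR}.

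To prove Theorem~\ref{th:blind}, we write $P^\ast-P$ as an integral over workloads truncated at a level $y$. Truncated workloads are the classical tool for FB \cite{NW}, and integrals over them are used for other purposes by Scully et al.\ \cite{SGH}. There is a critical level at which the truncated queue passes from underload to overload, and the logarithm comes from the levels just below it. At the critical level we compare generators with the reflected Ornstein--Uhlenbeck process of Ward and Glynn \cite{WG}, in the manner of Huang and Gurvich \cite{HG}. The lower bound of Theorem~\ref{th:clock} rests on the fact that a sum of few exponential variables cannot be concentrated, as in Aldous and Shepp \cite{AS}. Theorem~\ref{th:position} uses a standard estimate from the theory of phase transitions \cite{Modica}. We leave open the sharp constant for the whole class of rules without a clock, and the case of general patience distributions.

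Section~\ref{sec:model} describes the model and the rules. Section~\ref{sec:fluid} derives the fluid bound and compares it with uniform choice. Section~\ref{sec:main} states the main results, which are proved in Sections~\ref{sec:proof_blind}--\ref{sec:proof_position}.

\paragraph{Notation} We write $x\wedge y:=\min\{x,y\}$ and $x^+:=\max\{x,0\}$, and $\ind\{\cdot\}$ for an indicator. The letters $c,C$ denote positive constants that depend only on $I$ and $\rho$ and may change from line to line. Unless stated otherwise, limits are taken as $\eps\to0$ with $I$ and $\rho$ fixed.

\section{Stochastic model}\label{sec:model}

\paragraph{Website with a choice rule} We choose the time unit so that $\lambda=1$. Jobs $j=1,2,\ldots$ are then posted according to a Poisson process $A(\cdot)$ of rate $1$, and freelancers visit according to a Poisson process of rate $\rho$. Job $j$ has a patience time $D_j$, exponential with rate $\eps$. These elements are mutually independent, and the page is empty at time $0$. A job is removed when its patience expires or when it receives its $I$-th application. The fluid scaling of \cite{RZ}, in which the impatience rate is of order $1/r$ and $r\to\infty$, is the regime $\eps\to0$.

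A freelancer who visits at time $t$ applies for job $j$ with probability $p_j(t)$. Here $p_j(t)=0$ if the job is not on the page, and $\sum_jp_j(t)\le1$. With the remaining probability the freelancer leaves without applying.

\begin{definition}
A rule is \emph{blind} if the $p_j(t)$ are measurable functions of $t$, of the posting and removal times of all jobs up to $t$, and of an independent random seed.

A blind rule is \emph{clockless} if the $p_j(t)$ depend only on the seed and on the ordered list of postings and removals so far, and not on their times or on $t$.

A \emph{position rule} is given by numbers $q_0,q_1,\ldots\ge0$ with $\sum_kq_k\le1$. It picks a job with probability $q_k$ when exactly $k$ newer jobs are on the page.
\end{definition}

Position rules are clockless, and so is the uniform choice of \cite{RZ}. All rules may be tuned to $I$, $\rho$ and $\eps$.

\paragraph{Representation as a queue} Define the \emph{exposure} of job $j$ by
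\[
w_j(t):=\rho\int_0^tp_j(x)\,dx .
\]
By the usual random time change, we may take the number of applications for job $j$ to be $\Pi_j(w_j(t))$, where the $\Pi_j$ are unit-rate Poisson processes, independent of each other and of the postings, the patience times and the seed. Let $B_j$ be the $I$-th point of $\Pi_j$, with $B_j:=\infty$ if $I=\infty$. The job is removed when its exposure reaches $B_j$, unless its patience expires first. Thus the page is a single-server queue of speed $\rho$ with service requirements $B_j$, and exposure is attained service.

The \emph{FB rule} picks uniformly among the jobs on the page that have the least exposure. It is blind, since exposures are computed from the history of the page. It does not use $I$ or $\eps$, and $\rho$ only rescales all exposures.

Let $\wtil w_j(t)$ be the exposure of job $j$ in the system in which this job alone is exempt from the limit $I$, and put $W_j:=\wtil w_j(\infty)$. Under a blind rule, the two systems agree until the exposure of job $j$ reaches $B_j$. Hence
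\begin{equation}\label{eq:virtual}
w_j(t)=\wtil w_j(t)\wedge B_j,\qquad\text{and $\wtil w_j(\cdot)$ is independent of $\Pi_j$.}
\end{equation}

\paragraph{Proportion of freelancers who get a job} Every job that has applicants goes to one of them. Let $X(T)$ be the number of jobs that have received an application by time $T$. Since $\rho T$ freelancers are expected in $[0,T]$, we define
\[
P:=\limsup_{T\to\infty}\frac{\ex X(T)}{\rho T}.
\]

Throughout, we work under the overload condition of \cite{RZ}. We exclude $I=1$, where no application is ever wasted.

\begin{assumption}
We have $2\le I\le\infty$ and $0<\rho<I$.
\end{assumption}

\section{Fluid bound}\label{sec:fluid}

Let $B$ be distributed as $B_1$. For $y\ge0$, put
\begin{gather*}
G(y):=\pr\{B>y\},\qquad m(y):=\ex(B\wedge y)=\int_0^yG(x)\,dx,\qquad s(y):=\ex(B\wedge y)^2,\\
h(y):=\frac{e^{-y}}{G(y)}=\Bigl(\sum_{0\le i<I}\frac{y^i}{i!}\Bigr)^{-1},\qquad g(y):=-h'(y).
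\end{gather*}
One can read $h(y)$ as the probability that a job with exposure $y$ that is still on the page has no applicants. Since $I\ge2$, the function $g$ is a probability density on $(0,\infty)$ with $0<g\le1$. The function $m$ is concave and increases strictly from $0$ to $I$. Define $w_\ast$ and $P^\ast$ by
\[
m(w_\ast)=\rho,\qquad P^\ast:=\frac{1-e^{-w_\ast}}{\rho},
\]
and write $G_\ast,s_\ast,h_\ast,g_\ast$ for the values at $w_\ast$. So $P^\ast$ is the proportion that would result if every job were offered the same exposure and every freelancer applied.

The cost of unequal exposures is measured by
\[
\psi(w):=\int_{w_\ast}^w(h_\ast-h(y))G(y)\,dy .
\]
Evaluating the integral gives
\begin{equation}\label{eq:tangent}
1-e^{-w}=\rho P^\ast+h_\ast(m(w)-\rho)-\psi(w).
\end{equation}
The function $\psi$ decreases up to $w_\ast$ and increases afterwards, and $\psi''(w_\ast)=g_\ast G_\ast>0$. Together with $g,G\le1$, this yields
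\begin{equation}\label{eq:psi}
c\,\chi(w)\le\psi(w)\le\tfrac12(w-w_\ast)^2,\qquad\text{where }\chi(w):=(w-w_\ast)^2\wedge1 .
\end{equation}

\begin{lemma}
For any blind rule and any $T>0$,
\begin{gather}
\ex X(T)=\ex\sum_{j\le A(T)}\bigl(1-e^{-\wtil w_j(T)}\bigr)=\ex\sum_{j\le A(T)}\int_0^{w_j(T)}h(x)\,dx,\label{eq:X}\\
\rho TP^\ast-\ex X(T)=\ex\sum_{j\le A(T)}\psi(\wtil w_j(T))+\rho h_\ast\,\ex\int_0^T\Bigl(1-\sum_jp_j(t)\Bigr)dt .\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
Condition on everything except $\Pi_j$, and put $w:=\wtil w_j(T)$. By \eqref{eq:virtual}, job $j$ has received an application with probability $1-e^{-w}$. The conditional mean of $\int_0^{w_j(T)}h$ is $\int_0^whG=1-e^{-w}$ as well. This proves \eqref{eq:X}. The conditional mean of $w_j(T)$ is $m(w)$. Now \eqref{eq:loss} follows by summing \eqref{eq:tangent} over $j\le A(T)$, since $\ex A(T)=T$ and $\sum_jw_j(T)=\rho\int_0^T\sum_jp_j(t)\,dt$.
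\end{proof}

As in \cite{RZ}, let $u\in(0,1)$ solve $\sum_{i=1}^Iu^i=\rho$.

\begin{theorem}\label{th:fluid}
Every blind rule has $P\le P^\ast$, for every $\eps>0$. Under uniform choice, $P\to P^{\mathrm{PS}}:=u/\rho$ as $\eps\to0$. Moreover,
\[
1<\frac{P^\ast}{P^{\mathrm{PS}}}\le\max_{x>0}\Bigl(1+\frac1x\Bigr)(1-e^{-x})=1.2984\ldots,
\]
and the maximum is attained for $I=\infty$ and $\rho=1.793\ldots$
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:loss}.

Under uniform choice, let $Q_i$ be the stationary number of jobs with $i$ applications and $N$ the total number of jobs. Then $P=\ex[Q_0/N]$, where $0/0:=0$. The variable $N$ is stochastically dominated by a Poisson variable of mean $1/\eps$, with equality in law if $I=\infty$.

Let $I<\infty$. Theorems~2--4 of \cite{RZ} state the following: if the scaled initial states $\eps\vc Q(0)$ converge weakly, then $\eps\vc Q(\cdot/\eps)$ converges weakly to the fluid model solution started from the limit, and every such solution tends to the point $z_i^\ast=u^i(1-u)$, $0\le i<I$. The stationary laws of $\eps\vc Q$ are tight, and any limit of them is invariant for the fluid model. So it is the point mass at $\vc z^\ast$, and $P\to1/\sum_{i<I}u^i=u/\rho$.

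If $I=\infty$, balancing the flows into and out of $Q_0$ gives $1=\rho P+\eps\ex Q_0$. Also $|\eps\ex Q_0-P|\le\ex|\eps N-1|\to0$. Hence $P\to1/(1+\rho)=u/\rho$.

Finally, let $W$ be exponential with mean $x:=u/(1-u)$ and independent of $\Pi_1$. Then $\pr\{\Pi_1(W)\ge i\}=u^i$. Therefore $\ex(1-e^{-W})=u$ and $\ex m(W)=\ex(\Pi_1(W)\wedge I)=\rho$. By \eqref{eq:tangent}, $u=\rho P^\ast-\ex\psi(W)<\rho P^\ast$. By concavity, $m(w_\ast)=\ex m(W)\le m(x)$, so $w_\ast\le x$ and $\rho P^\ast/u\le(1+1/x)(1-e^{-x})$. For $I=\infty$ we have $w_\ast=x=\rho$.
\end{proof}

\begin{remark}
The estimate called $P_I$ in the arXiv version of \cite{RZ} differs from $P^{\mathrm{PS}}$. It averages the reciprocal of the number of applicants over jobs. A typical freelancer is more likely to be among the applicants of a popular job, and averaging over freelancers gives $u/\rho$. For $I=\infty$ this is $\lambda/(\lambda+\mu)$.
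\end{remark}

\section{Distance to the fluid bound}\label{sec:main}

Our main theorem gives the performance of the best blind rule up to $o(\eps)$. Put
\[
\alpha:=\frac{g_\ast s_\ast}{G_\ast}>0,\qquad
\beta:=\int_0^{w_\ast}\frac{g(y)s(y)-\alpha G(y)}{\rho-m(y)}\,dy .
\]
The integrand is bounded, because the numerator is smooth and vanishes at $w_\ast$, where the denominator has a simple zero.

\begin{theorem}\label{th:blind}
As $\eps\to0$,
\[
P^\ast-\sup_{\textup{blind rules}}P=\frac{\eps}{4\rho}\Bigl(\alpha\ln\frac{4\pi\rho^2}{s_\ast\,\eps}+2\beta\Bigr)+o(\eps).
\]
The same expansion holds for $P^\ast-P$ under the FB rule.
\end{theorem}

For $I=\infty$, the leading term is $\frac14\rho e^{-\rho}\eps\ln(1/\eps)$. In terms of the scaling parameter $r$ of \cite{RZ}, no blind rule comes within $O(1/r)$ of the fluid bound, and the best order is $(\ln r)/r$.

The FB rule needs to know for how long each job has been offered. The next theorem shows that no record of the order of events can replace this knowledge.

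\begin{theorem}\label{th:clock}
There are constants $c,C>0$ such that the following holds for all small $\eps$. Every clockless rule has $P^\ast-P\ge c\sqrt\eps$. The position rule with $q_k=1/K$ for $0\le k<K:=\lceil\eps^{-1/2}\rceil$ has $P^\ast-P\le C\sqrt\eps$.
\end{theorem}

Without an application limit, position rules can be optimised explicitly. Put
\[
\Psi(x):=e^x-1-x,\qquad J:=\int_0^\rho\sqrt{2\Psi(x)}\,dx .
\]

\begin{theorem}\label{th:position}
Let $I=\infty$. As $\eps\to0$,
\[
P^\ast-\sup_{\textup{position rules}}P=\frac{e^{-\rho}}{\rho}\,J\sqrt\eps+o(\sqrt\eps).
\]
\end{theorem}

For example, let $I=\infty$ and $\lambda=\mu$. Uniform choice gives $1/2$ in the limit, while $P^\ast=1-1/e\approx0.632$. To leading order, the best position rule falls short of $P^\ast$ by about $0.207\sqrt\eps$, and the best blind rule by about $0.092\,\eps\ln(1/\eps)$.

\section{Proof of Theorem~\ref{th:blind}}\label{sec:proof_blind}

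We first express the shortfall as an integral over levels of exposure. Then we estimate the contribution of each level, and finally we integrate.

\paragraph{Decomposition over levels} For $y>0$, let
\[
\sigma_y(t):=\sum_{j:\,w_j(t)<y}p_j(t)\in[0,1].
\]
For a process $Y$, write $\av Y_T:=T^{-1}\ex\int_0^TY(t)\,dt$. We have
\[
\int_0^wh(x)\,dx=\int_0^\infty g(y)(w\wedge y)\,dy,\qquad
\sum_j(w_j(T)\wedge y)=\rho\int_0^T\sigma_y(t)\,dt .
\]
By Fubini's theorem, also $\rho P^\ast=\int_0^{w_\ast}hG=\int_0^\infty g(y)(m(y)\wedge\rho)\,dy$. So \eqref{eq:X} gives
\begin{equation}\label{eq:levels}
\rho P^\ast-\frac{\ex X(T)}T=\int_0^\infty g(y)\Delta_T(y)\,dy,\qquad
\Delta_T(y):=m(y)\wedge\rho-\rho\av{\sigma_y}_T .
\end{equation}
Since $|\Delta_T|\le\rho$, Fatou's lemma applies in both directions. Thus we may bound the limit points of $\Delta_T(y)$ as $T\to\infty$ separately for each $y$, and integrate these bounds to get bounds on $\rho(P^\ast-P)$.

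\paragraph{Balance equation} Fix $y$ and drop it from the notation. Put
\[
\delta:=\rho-m,\qquad S:=B\wedge y .
\]
For a job on the page, let $v_j(t):=(B_j\wedge y-w_j(t))^+\le y$, and let $V(t)$ be the sum of the $v_j(t)$ over the page. The process $V$ jumps up at rate $1$ by independent copies of $S$. It decreases continuously at rate $\rho\sigma$, and it jumps down by $v_j$ at rate $\eps$ for each job $j$ on the page. Under FB,
\begin{equation}\label{eq:FB}
\sigma=\ind\{V>0\}.
\end{equation}

Let $\Delta$ be any limit point of $\Delta_T(y)$. The variable $V(t)/y$ is dominated by a Poisson variable of mean $1/\eps$, uniformly in $t$. Passing to a subsequence, we may therefore assume that all the averages used below converge, and we denote their limits by $\av\cdot$. For $f\in C^1[0,\infty)$ with polynomially bounded derivative, Dynkin's formula gives
\begin{equation}\label{eq:balance}
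\Bigl\langle\ex_Sf(V+S)-f(V)-\rho\sigma f'(V)+\eps\sum_j\bigl(f(V-v_j)-f(V)\bigr)\Bigr\rangle=0,
\end{equation}
where $\ex_S$ averages over an independent copy of $S$. Let $U:=\rho\av{1-\sigma}$. The choice $f(v)=v$ gives
\begin{equation}\label{eq:first}
\eps\av V=U-\delta,\qquad\Delta=U-\delta^+ .
\end{equation}
So $\Delta=\eps\av V$ if $\delta\ge0$, and $\Delta=U$ if $\delta\le0$. In particular, $\Delta\ge0$.

To describe the levels near $w_\ast$, introduce
\[
\zeta(x):=\int_0^\infty e^{-2xt-t^2}dt,\qquad\text{which satisfies}\quad\zeta'(x)=2x\zeta(x)-1 .
\]

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item[(a)] If $\delta\ge0$, then under any blind rule
$\displaystyle\Delta\ge\frac{\eps s(1-y\sqrt\eps)}{2\delta+(s+2)\sqrt\eps}$.
\item[(b)] If $2\delta>\eps y$, then under FB
$\displaystyle\Delta\le\frac{\eps s}{2\delta-\eps y}$.
\item[(c)] If $\delta<0$ and $|\delta|y\le s$, then under FB
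$\displaystyle\Delta\le\frac{2\eps s}{|\delta|}\,e^{-\delta^2/(4s\eps)}$.
\item[(d)] Put $\kappa:=\sqrt{\eps s}\big/\bigl(2\zeta(\delta/\sqrt{\eps s})\bigr)$. For every $M$ there is a constant $C_M$ such that, for small $\eps$ and $|y-w_\ast|\le M\sqrt\eps$, we have $\Delta\ge\kappa-\delta^+-C_M\eps$ under any blind rule and $\Delta\le\kappa-\delta^++C_M\eps$ under FB.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\theta:=\sqrt\eps$ and take $f$ with $f'(v)=(1-e^{-\theta v})/\theta$. Then $0\le f'(v)\le v\wedge\theta^{-1}$ and $f''(v)=e^{-\theta v}\ge1-\theta v$. By Taylor's formula and convexity,
\[
\ex_Sf(V+S)-f(V)\ge mf'(V)+\frac s2(1-\theta y-\theta V),\qquad f(V-v_j)-f(V)\ge-v_jf'(V).
\]
Since $\sigma\le1$, equation \eqref{eq:balance} yields
\[
0\ge\frac s2(1-\theta y)-\Bigl(\delta+\frac{s\theta}2+\frac\eps\theta\Bigr)\av V ,
\]
which is the claim.

(b) Take $f(v)=v^2$. By \eqref{eq:FB}, $\sigma V=V$, and so
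\[
2\delta\av V+2\eps\av{V^2}=s+\eps\Bigl\langle\sum_jv_j^2\Bigr\rangle\le s+\eps y\av V .
\]

(c) Take $f(v)=e^{-\theta v}$ with $\theta:=|\delta|/s$. By \eqref{eq:FB} and \eqref{eq:balance},
\[
\theta U=\Bigl\langle e^{-\theta V}\Bigl(\ex e^{-\theta S}-1+\rho\theta+\eps\sum_j(e^{\theta v_j}-1)\Bigr)\Bigr\rangle .
\]
We have $\ex e^{-\theta S}-1+\rho\theta\le\theta\delta+\theta^2s/2=-\theta|\delta|/2$. Also $e^{\theta v_j}-1\le2\theta v_j$, because $\theta y\le1$. Hence
\[
U\le\sup_{v\ge0}e^{-\theta v}\bigl(2\eps v-|\delta|/2\bigr)\le\frac{2\eps}\theta\,e^{-\theta|\delta|/(4\eps)} .
\]

(d) Put $x:=\delta/\sqrt{\eps s}$, which stays bounded for the levels considered. Take $f$ with derivative
\[
\varphi(v):=\zeta\bigl(x+v\sqrt{\eps/s}\bigr)/\zeta(x).
\]
The differential equation for $\zeta$ becomes
\[
\frac s2\varphi'(v)-(\delta+\eps v)\varphi(v)=-\kappa .
\]
The functions $\zeta$, $-\zeta'$ and $\zeta''$ are positive and decreasing. Therefore $0<\varphi\le\varphi(0)=1$, and $\varphi'=O(\sqrt\eps)$ and $\varphi''=O(\eps)$ uniformly on $[0,\infty)$. In this part of the proof, the implied constants depend on $M$ but not on the rule. Taylor's formula gives
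\begin{align*}
\ex_Sf(V+S)-f(V)&=m\varphi(V)+\tfrac s2\varphi'(V)+O(\eps),\\
\sum_j\bigl(f(V-v_j)-f(V)\bigr)&=-V\varphi(V)+O(\sqrt\eps\,V).
\end{align*}
Substitute these into \eqref{eq:balance}, and use $\eps\av V=U+O(\sqrt\eps)$ from \eqref{eq:first}. We obtain
\[
\rho\bigl\langle(1-\sigma)\varphi(V)\bigr\rangle=\kappa+O(\eps+\sqrt\eps\,U).
\]
The left-hand side is at most $U$, and by \eqref{eq:FB} it equals $U$ under FB. Since $\kappa=O(\sqrt\eps)$, it follows that $U\ge\kappa-O(\eps)$ under any rule and $U\le\kappa+O(\eps)$ under FB. Now apply \eqref{eq:first}.
\end{proof}

\paragraph{Integration over levels} Fix $M\ge1$. For small $\eps$, define $y_-<w_\ast<y_+$ by
\[
\delta(y_-)=M\sqrt{\eps s_\ast},\qquad\delta(y_+)=-M\sqrt{\eps s_\ast}.
\]
We split the integral \eqref{eq:levels} at these two points. Note that $\delta'=-G$.

On $(0,y_-)$, parts (a) and (b) of Lemma~\ref{lem:level} give $\Delta\ge\eps s/(2\delta)-C\eps^{3/2}/\delta^2$ under any rule, and $\Delta\le\eps s/(2\delta)+C\eps^{3/2}/\delta^2$ under FB. The error terms integrate to at most $C\eps/M$. The main term is
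\begin{equation}\label{eq:outer}
\frac\eps2\int_0^{y_-}\frac{gs}\delta\,dy
=\frac{\alpha\eps}2\int_0^{y_-}\frac G\delta\,dy+\frac\eps2\int_0^{y_-}\frac{gs-\alpha G}\delta\,dy
=\frac{\alpha\eps}2\ln\frac\rho{M\sqrt{\eps s_\ast}}+\frac{\beta\eps}2+o(\eps).
\end{equation}

On $[y_-,y_+]$ we use part (d), whose error terms integrate to $O(\eps^{3/2})$. Substitute $x=\delta(y)/\sqrt{\eps s_\ast}$ and use the identity $1/(2\zeta)=x-\zeta'/(2\zeta)$. The main term is
\begin{align}
\int_{y_-}^{y_+}g\,(\kappa-\delta^+)\,dy
&=\alpha\eps\int_{-M}^M\Bigl(\frac1{2\zeta(x)}-x^+\Bigr)dx+o(\eps)\notag\\
&=\frac{\alpha\eps}2\Bigl(\ln\frac{\zeta(-M)}{\zeta(M)}-M^2\Bigr)+o(\eps).\label{eq:window}
\end{align}
As $M\to\infty$, we have $\zeta(-M)\sim\sqrt\pi e^{M^2}$ and $\zeta(M)\sim1/(2M)$. So the last bracket is $\ln(2\sqrt\pi M)$ plus a term that vanishes as $M\to\infty$.

On $(y_+,\infty)$ the contribution is non-negative under any rule. To bound it under FB, fix $y_1>w_\ast$ such that $|\delta(y)|y\le s(y)$ on $[w_\ast,y_1]$. By part (c), the interval $(y_+,y_1]$ contributes at most $C\eps\int_M^\infty x^{-1}e^{-cx^2}dx\le C\eps/M$. For $y>y_1$ we have $\Delta_T(y)\le\Delta_T(y_1)$, because $\sigma_y$ increases with $y$. So these levels contribute $O(e^{-c/\eps})$.

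Add \eqref{eq:outer} and \eqref{eq:window}, let $\eps\to0$ and then $M\to\infty$. The terms in $\ln M$ cancel, and
\[
\rho(P^\ast-P)\ge\frac{\alpha\eps}2\ln\frac{2\sqrt\pi\rho}{\sqrt{\eps s_\ast}}+\frac{\beta\eps}2-o(\eps)
\]
uniformly over blind rules. Under FB the matching upper bound holds. This proves the theorem.\qed

\section{Proof of Theorem~\ref{th:clock}}\label{sec:proof_clock}

Both halves use \eqref{eq:loss}. We have $\wtil w_j(T)=W_j$ for each job whose patience has expired by time $T$, and the expected number of the other jobs $j\le A(T)$ is at most $1/\eps$. We assume $\eps\le1$.

\paragraph{Lower bound} By \eqref{eq:psi} and \eqref{eq:loss},
\[
\rho TP^\ast-\ex X(T)\ge c\Bigl(\sum_{j\le T}\ex\chi(W_j)-\ex\bigl|A(T)-\lfloor T\rfloor\bigr|-\frac1\eps\Bigr).
\]
So it suffices to prove that $\ex\chi(W_j)\ge c\sqrt\eps$ for every $j$ and every clockless rule.

Consider the system in which job $j$ is exempt from the limit, driven by the Poisson stream of visits. Call each posting, each visit and each expiry of a job on the page an \emph{event}. Let $\mathcal G$ be generated by the seed and by the ordered list of all events, including the jobs they concern but not their times. Number the events so that event $0$ is the posting of job $j$, and let event $L\ge1$ be its expiry. After event $l$, let $n_l$ be the number of jobs on the page and $p^{(l)}$ the probability of picking job $j$.

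The next event occurs at rate $\Lambda_l:=1+\rho+\eps n_l$. As the rule is clockless, the law of its type depends only on the seed and the list so far. Hence, given $\mathcal G$, the times between events are independent and exponential with rates $\Lambda_l$, and
\[
W_j=\sum_{l<L}a_lE_l,\qquad a_l:=\rho p^{(l)}/\Lambda_l .
\]
Here $L$ and the $a_l$ are $\mathcal G$-measurable, and the $E_l$ are conditionally independent standard exponential variables. Put $n:=\lceil\eps^{-1/2}\rceil$ and
\[
H_1:=\Bigl\{\sum_{l<L\wedge n}a_l>w_\ast/2\Bigr\},\qquad
H_2:=\Bigl\{L\le n,\ \sum_{l<L}a_l\le w_\ast/2\Bigr\}.
\]

On $H_1$ the job is exposed quickly, which makes its exposure noisy. By the Cauchy--Schwarz inequality, $\sum_{l<L}a_l^2\ge w_\ast^2/(4n)$. We have $\chi(w)\ge(1-\cos(w-w_\ast))/2$ and
\[
\bigl|\ex[e^{iW_j}\mid\mathcal G]\bigr|=\prod_{l<L}(1+a_l^2)^{-1/2}\le\Bigl(1+\sum_{l<L}a_l^2\Bigr)^{-1/2}.
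\]
Therefore $\ex[\chi(W_j)\mid\mathcal G]\ge c\sqrt\eps$ on $H_1$.

On $H_2$ the job expires too early. Markov's inequality gives $\pr\{W_j\le3w_\ast/4\mid\mathcal G\}\ge1/3$, so $\ex[\chi(W_j)\mid\mathcal G]\ge c$ on $H_2$.

It remains to show that one of these two events is likely enough. The event
\[
F_l:=\{L>l,\ a_0+\dots+a_l\le w_\ast/2\}
\]
is determined by the seed and the list up to event $l$. For $l<n$, it contains the complement of $H_1\cup H_2$. The expected number of earlier jobs with unexpired patience at the posting of job $j$ is at most $\sum_{i\ge1}(1+\eps)^{-i}=1/\eps$. So $n_0\le1+4/\eps$ with probability at least $3/4$, and in that case $\Lambda_l\le\rho+7$ for all $l<n$. Consequently,
\[
\pr(H_2)=\sum_{l<n}\ex\Bigl[\frac\eps{\Lambda_l}\,\ind\{F_l\}\Bigr]\ge\frac{\sqrt\eps}{\rho+7}\Bigl(\frac34-\pr(H_1)-\pr(H_2)\Bigr).
\]
Thus $\pr(H_1)\ge1/4$ or $\pr(H_2)\ge c\sqrt\eps$. In both cases $\ex\chi(W_j)\ge c\sqrt\eps$.

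\paragraph{Upper bound} Under a position rule, the jobs posted after job $j$ are not affected by job $j$ or by older jobs. Their number $R(t)$, at time $t$ after the posting of job $j$, is distributed as the size of a page started empty. Hence $W_j$ is independent of the posting time of job $j$ and is distributed as
\begin{equation}\label{eq:W}
W:=\rho\int_0^Dq_{R(t)}\,dt ,
\end{equation}
where $D$ is exponential with rate $\eps$ and independent of $R(\cdot)$. For the rule of the theorem, $1-\sum_jp_j(t)$ vanishes whenever the page holds at least $K$ jobs. So \eqref{eq:psi} and \eqref{eq:loss} give
\begin{equation}\label{eq:upper}
\rho(P^\ast-P)\le\tfrac12\ex(W-w_\ast)^2+\rho\limsup_{t\to\infty}\pr\{R(t)<K\}.
\end{equation}

No job is exposed at a rate above $\rho/K$. Let $Z(\cdot)$ be the infinite-server queue that is fed by the same jobs as $R(\cdot)$, and in which job $i$ stays for the time $(KB_i/\rho)\wedge D_i$. Then $R\ge Z$, with equality up to the time $\tau$ at which $Z$ first reaches $K$. The variable $Z(t)$ is Poisson with mean
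\[
z(t)=\int_0^tG(\rho x/K)e^{-\eps x}dx .
\]
Put $t_\ast:=Kw_\ast/\rho$. Since $m(w_\ast)=\rho$ and $\eps t_\ast^2\le C$, we have
\[
K-C\le z(t_\ast)\le K,\qquad z'\ge c\ \text{ on }[0,2t_\ast].
\]
In particular, for small $\eps$ and $t\ge2t_\ast$ we have $z(t)\ge(1+c)K$, and Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\pr\{R(t)<K\}\le\pr\{Z(t)<K\}\le e^{-cK}.
\end{equation}

Let $\Xi:=\sup_{t\le2t_\ast}|Z(t)-z(t)|$. The arrivals to $Z$ and the departures from $Z$ each form a Poisson process of rate at most $1$. Doob's inequality, applied to each of them, gives $\ex\,\Xi^2\le CK$.

If $\tau<t_\ast$, then $\Xi\ge K-z(\tau)\ge c(t_\ast-\tau)$. As $W\ge\rho(\tau\wedge D)/K$, it follows that
\[
(w_\ast-W)^+\le C\,\Xi/K+w_\ast\ind\{D<t_\ast\}.
\]
If $Z(t)<K$ for some $t\in[t_\ast,2t_\ast]$, then $\Xi\ge c(t-t_\ast)-C$. Hence
\[
(W-w_\ast)^+\le\frac{C(\Xi+1)}K+\frac\rho K\int_{2t_\ast}^\infty\ind\{Z(t)<K,\ D>t\}\,dt .
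\]
By Minkowski's inequality and \eqref{eq:chernoff}, the last integral has $L_2$-norm at most $2\eps^{-1}e^{-cK/2}$. Altogether,
\[
\ex(W-w_\ast)^2\le C\bigl(1/K+\eps K+\eps^{-2}e^{-cK}\bigr)\le C\sqrt\eps .
\]
Together with \eqref{eq:upper} and \eqref{eq:chernoff}, this completes the proof.\qed

\section{Proof of Theorem~\ref{th:position}}\label{sec:proof_position}

For $I=\infty$ we have $w_\ast=\rho$. The process $R(\cdot)$ in \eqref{eq:W} is an $M/M/\infty$ queue, which jumps from $k$ up at rate $1$ and down at rate $\eps k$. By \eqref{eq:X}, $\rho P=1-\ex e^{-W}$. So we have to show that
\begin{equation}\label{eq:goal}
\sup_{\text{position rules}}\bigl(-\ln\ex e^{-W}\bigr)=\rho-J\sqrt\eps+o(\sqrt\eps).
\end{equation}
For a bounded non-negative sequence $\xi=(\xi_k)_{k\ge0}$, put
\[
\Gamma_k(\xi):=\bigl(e^{\xi_k-\xi_{k+1}}-1\bigr)+\eps k\bigl(e^{\xi_k-\xi_{k-1}}-1\bigr)+\eps\bigl(e^{\xi_k}-1\bigr),
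\]
where the middle term is zero for $k=0$.

\paragraph{Bound for an arbitrary position rule} Let $\xi_k:=-\ln\ex[e^{-W}\mid R(0)=k]$. This sequence is bounded because $W\le\rho D$. Conditioning on the first jump gives $\rho q_k=\Gamma_k(\xi)$.

When $R(0)=0$, the variable $R(t)$ is Poisson with mean $(1-e^{-\eps t})/\eps$. So the expected time spent at position $k$ before time $D$ is
\[
\gamma_k:=\int_0^\infty e^{-\eps t}\,\pr\{R(t)=k\}\,dt=\int_0^{1/\eps}\frac{e^{-x}x^k}{k!}\,dx=\pr\{\Pi_1(1/\eps)>k\}.
\]
Dynkin's formula for $R$ killed at time $D$ reads
\[
\xi_0=\sum_k\gamma_k\bigl[(\xi_k-\xi_{k+1})+\eps k(\xi_k-\xi_{k-1})+\eps\xi_k\bigr].
\]
Subtract this from $\rho\ge\sum_k\gamma_k\rho q_k=\sum_k\gamma_k\Gamma_k(\xi)$. Since $\Psi\ge0$, we get
\[
\rho-\xi_0\ge\sum_k\gamma_k\bigl[\Psi(\xi_k-\xi_{k+1})+\eps\Psi(\xi_k)\bigr].
\]
Let $n:=\lfloor1/(2\eps)\rfloor$. Then $\gamma_k\to1$ uniformly in $k<n$, and so
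\begin{equation}\label{eq:energy}
\rho-\xi_0\ge(1-o(1))\sum_{k<n}\bigl[\Psi(\xi_k-\xi_{k+1})+\eps\Psi(\xi_k)\bigr].
\end{equation}

We need only consider rules with $\rho-\xi_0\le J\sqrt\eps$. For them the sum in \eqref{eq:energy} is $O(\sqrt\eps)$. Therefore
\[
\max_{k<n}|\xi_k-\xi_{k+1}|\to0,\qquad\min_{k<n}\xi_k\to0,\qquad\xi_0\to\rho,
\]
uniformly over these rules. Now use $\Psi(x)\sim x^2/2$ as $x\to0$, and the inequality $x^2/2+\eps b\ge\sqrt\eps\,|x|\sqrt{2b}$ for $b\ge0$. This gives
\[
\rho-\xi_0\ge(1-o(1))\sqrt\eps\,\sum_{k<n}|\xi_k-\xi_{k+1}|\sqrt{2\Psi(\xi_k)} .
\]
The intervals between $\xi_k$ and $\xi_{k+1}$ are uniformly short, and they cover $[0,\rho]$ except for a part of length $o(1)$. So the last sum is at least $J-o(1)$. This proves the inequality ``$\le$'' in \eqref{eq:goal}.

\paragraph{Construction of a rule} Fix $\eta>0$. Let $F$ solve
\[
F'=-\sqrt{2\Psi(F)+\eta},\qquad F(0)=\rho,
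\]
up to the finite time $\ell$ at which it reaches $0$. With $J_\eta:=\int_0^\rho\sqrt{2\Psi(x)+\eta}\,dx=\int_0^\ell F'(x)^2dx$, we have
\[
\int_0^\ell\bigl(\tfrac12F'(x)^2+\Psi(F(x))\bigr)dx=J_\eta-\eta\ell/2 .
\]
In this paragraph, implied constants may depend on $\eta$. Let $n:=\lceil\ell/\sqrt\eps\rceil$, and put
\[
\xi_k:=\bigl(1-J_\eta\sqrt\eps/\rho\bigr)F(k\ell/n)\quad\text{for }k\le n,\qquad\xi_k:=0\quad\text{for }k>n.
\]

For $k<n$, the first term of $\Gamma_k(\xi)$ is positive and of exact order $\sqrt\eps$, while the other two terms are $O(\eps)$. So $\Gamma_k(\xi)>0$ for small $\eps$. For $k\ge n$ we have $\Gamma_k(\xi)\le0$. Summation by parts shows that the middle terms with $k<n$ add up to $-\eps\sum_{k<n}\xi_k+O(\eps)$. Hence
\begin{align*}
\sum_k\Gamma_k(\xi)^+&=\xi_0+\sum_{k<n}\bigl[\Psi(\xi_k-\xi_{k+1})+\eps\Psi(\xi_k)\bigr]+O(\eps)\\
&=\rho-J_\eta\sqrt\eps+(J_\eta-\eta\ell/2)\sqrt\eps+O(\eps),
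\end{align*}
which is less than $\rho$ for small $\eps$. Thus $q_k:=\Gamma_k(\xi)^+/\rho$ defines a position rule.

Since $\rho q_k\ge\Gamma_k(\xi)$ for all $k$, the process
\[
\exp\Bigl(-\rho\int_0^{t\wedge D}q_{R(x)}\,dx-\xi_{R(t)}\ind\{t<D\}\Bigr),\qquad t\ge0,
\]
is a bounded supermartingale. Letting $t\to\infty$ gives $-\ln\ex e^{-W}\ge\xi_0=\rho-J_\eta\sqrt\eps$. As $J_\eta\to J$ when $\eta\to0$, this proves \eqref{eq:goal} and the theorem.\qed

\end{document}
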